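# BACKPROPAGATION ON A SUITABLE MODEL SEPARATES WHERE ON-LINE LEARNERS DO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sontag and Sussmann proved that gradient descent on a threshold LMS error, for a net without hidden units, reaches zero error from every initial state whenever the data are linearly separable. We ask which other families of classification rules admit such a theorem, if the differentiable model may be chosen to suit the family. We consider a finite set of $N$ patterns and $k\ge2$ classes, with one output unit per class. We show that if the family can be learned on-line with at most $d$ mistakes, then there is a model, with a number of weights polynomial in $d$ and $\log(kN)$, on which the continuous gradient procedure converges to zero error. This holds for every training set consistent with the family and from every initial state. For two classes, the number of weights cannot be less than the VC dimension. Thus, on $n$ binary inputs, polynomially many weights suffice exactly when the VC dimension is polynomial. This covers the data classifiable by threshold or sigmoidal nets of polynomial size and any depth. The model is specially constructed, and we give no bound on the cost of evaluating it or on the training time. A conventional layered net with the same guarantee needs exponentially many weights already for parities.

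## 1 Introduction

The Perceptron Learning Theorem assumes nothing about the initial weights, and nothing about the training set beyond linear separability. In (Sontag & Sussmann, 1991) the same guarantee was proved for backpropagation without hidden units, provided that the error is of *threshold* LMS type, so that outputs beyond their targets are not penalized. Those authors noted that one would really like such a result for data that require hidden layers, and that it fails for the usual nets because of spurious local minima. This leaves a question which goes back to (Minsky & Papert, 1969). Is the failure a defect of the usual parametrization, or is it inherent in the classification problems that multilayer nets solve?

One can always use a perceptron on sufficiently many fixed features. But even the parity functions of $n$ bits, which need only one hidden layer, require $2^{n/2}$ features (Forster, 2002). The issue is whether a nonlinear model can give the same guarantee with far fewer weights.

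In this paper we show that it can. For a finite set of patterns, and with one output unit per class, every family of rules has a model for which the conclusion of the Sontag–Sussmann theorem holds in full. The number of weights is polynomial in the on-line mistake bound of the family and in the length of a labeled example. For two classes and $n$ binary inputs, this determines the least possible number of weights up to a polynomial in $n$ and the VC dimension.

Section 2 describes the error function and explains informally why the question is a topological one. Section 3 states the results and applies them to multilayer nets and to parities. Section 4 proves the lower bounds and discusses related work. Section 5 contains the construction.

The result is an existence theorem. Our model depends on the family of rules, though not on the training set, and it is not a layered net; Section 4 shows that in general it cannot be one. We make no claim about efficiency or generalization. We also use two output units for two classes, where Sontag and Sussmann use one, and we do not know whether one suffices.

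## 2 Convexity Versus Contractibility

Let $X$ be a set of $N$ patterns, to be sorted into $k\ge2$ classes. An *example* is an element $v=(x,y)$ of
$$V:=X\times\{1,\dots,k\}.$$
We write $b:=\lceil\log_2(kN)\rceil$ for the number of bits needed to name one. A *rule* is a map $X\to\{1,\dots,k\}$, which we identify with its graph in $V$. Fix a nonempty family $\mathcal C$ of rules. A *sample* is a nonempty set $s\subseteq V$, and it is *realizable* if $s\subseteq c$ for some $c\in\mathcal C$.

A *model with $p$ weights* assigns outputs $f_1(w,x),\dots,f_k(w,x)$ to each $w\in\mathbb R^p$ and $x\in X$. We require these to be differentiable in $w$, with locally Lipschitz derivatives. The target value is $+1$ for the unit of the correct class and $-1$ for the others. With $(a)_+:=\max(a,0)$, the threshold LMS error on $v=(x,y)$ is
$$e_v(w):=\big(1-f_y(w,x)\big)_+^2+\sum_{j\ne y}\big(1+f_j(w,x)\big)_+^2 .$$
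A *training set* is a sample $s$ together with real multiplicities $\mu_v>0$ for $v\in s$. Its cost function and gradient equation are
$$E(w):=\sum_{v\in s}\mu_ve_v(w),\qquad \dot w=-\nabla E(w). \tag{1}$$
Solutions are unique, and they exist for all $t\ge0$ because $\int|\dot w|^2dt\le E(w(0))$. As soon as $E<\min_v\mu_v$, every output on the training set has the correct sign.

For a single neuron, the weights with zero error on a sample form a convex set. For a multilayer net they may form several components, exchanged by permutations of the hidden units. This by itself rules out convergence to zero error from every initial state. Indeed, if the flow takes all of $\mathbb R^p$ into a sublevel set of $E$, then that set can have no holes of any dimension.

Our first observation is a kind of converse. Suppose that each example is assigned an open region of weight space, that contradictory examples get disjoint regions, and that the regions of each realizable sample have a contractible intersection. Then a model can be built around these regions, at the price of roughly doubling the dimension.

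It remains to find the regions. One could let $w$ be a probability vector on $\mathcal C$, and assign to $v$ those $w$ under which most rules contain $v$. These regions are convex, but the dimension is $|\mathcal C|-1$. We give up convexity in order to lower the dimension. An on-line learner provides a short tree of questions about the sample, and we glue regions together along this tree, compressing a vote into a few coordinates at each node.

## 3 Contractible Arrangements and Examples

**Definition 3.1** A model has the *perceptron property* for $\mathcal C$ if, for every realizable training set and every initial state, the solution of (1) converges to a point at which $E=0$. □

**Definition 3.2** The family $\mathcal C$ has *mistake bound* $d$ if one can assign a rule $h_\sigma$ to each finite sequence $\sigma$ of examples, so that no realizable sequence $v_1,\dots,v_{d+1}$ satisfies $v_i\notin h_{(v_1,\dots,v_{i-1})}$ for all $i$. □

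This is the notion of (Littlestone, 1988). Predicting by a plurality vote among the rules consistent with $\sigma$ shows that $\lfloor\log_2|\mathcal C|\rfloor$ is always a mistake bound.

The main result is the following.

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $\mathcal C$ be a family of $k$-class rules on $N$ patterns, with mistake bound $d\ge1$, and let $b=\lceil\log_2(kN)\rceil$. Then some model with $k$ outputs and at most $Cd^{10}b^{13}$ weights has the perceptron property for $\mathcal C$.*

In particular, every trajectory separates its training set after a finite time. We have not tried to optimize the exponents. The proof has two independent parts, linked by the next definition.

**Definition 3.3** A *contractible arrangement* for $\mathcal C$ in dimension $q$ is a family of open sets $A_v\subseteq\mathbb R^q$, $v\in V$, such that:

1. $A_{(x,y)}\cap A_{(x,y')}=\emptyset$ whenever $y\ne y'$;
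2. $A_s:=\bigcap_{v\in s}A_v$ is nonempty and contractible for each realizable sample $s$. □

Nothing is required of the other intersections.

**Proposition 3.4** *A family with mistake bound $d\ge1$ has a contractible arrangement in dimension $O(d^{10}b^{13})$.*

**Proposition 3.5** *If $\mathcal C$ has a contractible arrangement in dimension $q\ge1$, then some model with $2q+2$ weights has the perceptron property for $\mathcal C$.*

Both are proved in Section 5.

### 3.1 The Example of Multilayer Nets

Let $k=2$ and $X=\{0,1\}^n$. The *VC dimension* of $\mathcal C$ is the largest size of a set of patterns on which every labeling is realizable.

**Corollary 3.6** *Let $\mathcal C$ be a family of two-class rules on $\{0,1\}^n$ with VC dimension $D\ge1$. The least number $p^*$ of weights in a two-output model with the perceptron property for $\mathcal C$ satisfies*
$$D\le p^*\le C\,D^{10}(n+1)^{23}.$$

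*Proof.* By (Sauer, 1972), $|\mathcal C|\le(2^n+1)^D$. So $D(n+1)$ is a mistake bound, and Theorem 1 applies with $b=n+1$. The lower bound is Proposition 4.1 below. ∎

Now let $\mathcal C$ consist of the rules computed by a fixed feedforward architecture with $W$ weights and any number of layers. Its VC dimension is $O(W\log W)$ for threshold units (Baum & Haussler, 1989), and $O(W^4)$ for logistic units with a thresholded output (Karpinski & Macintyre, 1997). In either case there is a single model, with a number of weights polynomial in $W$ and $n$, that separates from every initial state every training set which the architecture can classify.

### 3.2 Parities

For the parity rules $x\mapsto\langle a,x\rangle \bmod 2$, with $a\in\{0,1\}^n$, the answer can be found within a constant factor:
$$n\le p^*\le4n+4. \tag{2}$$
The lower bound is the VC dimension.

For the upper bound, consider the sets $\mathcal C_s:=\{c\in\mathcal C: s\subseteq c\}$ with $s$ realizable. They are affine subspaces over $\mathbb F_2$, so their chains under inclusion form a simplicial complex $K$ of dimension at most $n$. Let $K_v$ be the subcomplex spanned by those sets all of whose members contain $v$. For realizable $s$, the complex $K_s:=\bigcap_{v\in s}K_v$ is a cone with apex $\mathcal C_s$.

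Embed $K$ linearly in $\mathbb R^{2n+1}$, and triangulate that space so that each $K_v$ underlies a full subcomplex. Let $A_v$ be the set of points whose barycentric coordinates at vertices in $K_v$ add up to more than $1-1/(2N)$. Contradictory examples get disjoint sets. On $A_s$, the coordinates at vertices in $K_s$ add up to more than $1/2$. Scaling the remaining coordinates down to zero, and renormalizing, deforms $A_s$ within itself onto $K_s$. So the arrangement is contractible, and Proposition 3.5 gives (2).

## 4 Some Remarks

We first show that the VC dimension is a real obstacle, even if no example is repeated.

**Proposition 4.1** *Let $k=2$. Suppose that a model with $p$ weights has $E(w(t))\to0$ from every initial state, for every realizable sample with all multiplicities equal to one. Then $p$ is at least the VC dimension $D$ of $\mathcal C$.*

*Proof.* Take $D$ patterns on which every labeling is realizable, and write the two classes as $\pm1$. The realizable samples $s$ on these patterns correspond to the proper faces $F_s$ of $[-1,1]^D$. Let $U_s$ be the set where the cost of $s$ is less than $1$. It is nonempty, open and forward invariant, and $U_{s'}\subseteq U_s$ when $s\subseteq s'$.

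Any map of a sphere into $U_s$ extends to a map of a ball into $\mathbb R^p$. By compactness, the flow for $s$ takes the whole ball into $U_s$ in finite time, while the sphere stays in $U_s$. So the map is null-homotopic in $U_s$. By induction on the dimension of the faces, there is therefore a continuous $g:\partial[-1,1]^D\to\mathbb R^p$ with $g(F_s)\subseteq U_s$ for all $s$.

If $p<D$, the Borsuk–Ulam theorem gives a point with $g(a)=g(-a)$. At this weight vector some pattern has error less than $1$ for both labels, which is impossible. ∎

Next we explain why an unconventional model is needed. For $k=2$, let $\dim\mathcal C$ be the least number of fixed real features on $X$ such that each rule in $\mathcal C$ is the sign of a nowhere vanishing linear combination of them. The following observation is a variant of the tangent kernel argument of (Malach, Kamath, Abbe, & Srebro, 2021).

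**Proposition 4.2** *Let $k=2$, and suppose that a model with $p$ weights has $E(w(t))\to0$ for every realizable training set and every initial state. If all outputs vanish on $X$ at some weight vector $w^0$, then $p\ge\dim\mathcal C$. The same conclusion holds, with no assumption on the outputs, if the two errors are replaced by the cross-entropies $\log(1+e^{\mp(f_1-f_2)})$.*

*Proof.* In the second case take any $w^0$. Put $\varphi(x):=\nabla(f_1-f_2)(w^0,x)$. In both cases, $\nabla e_{(x,1)}(w^0)$ is a negative multiple of $\varphi(x)$ and $\nabla e_{(x,2)}(w^0)$ is a positive multiple. Suppose that some $c\in\mathcal C$ is not linearly separable in the features $\varphi$. Then zero lies in the convex hull of the vectors $\nabla e_v(w^0)$, $v\in c$. So $w^0$ is an equilibrium with $E>0$ for some realizable training set. ∎

A layered net with linear or tanh output units has such a $w^0$: set the weights and thresholds of the last layer to zero. For parities, $\dim\mathcal C\ge2^{n/2}$ (Forster, 2002). Such nets therefore need at least $2^{n/2}$ weights, and so does every model trained with the above cross-entropy. By (2), threshold LMS on a suitable model needs at most $4n+4$.

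Our model escapes Proposition 4.2 because, on each pattern, at most one output is ever above the lower target. It can thus decline to choose a class without placing any output between the targets. This is where we use one output unit per class.

### 4.1 Comparison With Other Results

The absence of spurious local minima was extended to one hidden layer in (Gori & Tesi, 1992). Related results for leaky rectifiers are in (Laurent & von Brecht, 2018), and a convergence theorem is in (Brutzkus, Globerson, Malach, & Shalev-Shwartz, 2018). These results assume linearly separable data. Results for general data, such as (Nguyen & Hein, 2017), use layers about as wide as the training set and do not give convergence from every initial state. We know of no earlier theorem that covers every realizable training set and every initial state with fewer weights than a perceptron would need.

With a prescribed initialization, gradient descent on a specially designed net can simulate other learning algorithms (Abbe & Sandon, 2020). In (Barzilai, 2026), a gradient-based algorithm trains a two-layer net, under every input distribution, on a family that needs exponentially many fixed features. Those results concern efficiency, which ours does not. On the other hand, they do not face the topological obstruction created by arbitrary initial states.

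Spurious local minima can be removed by adding a few parameters (Liang, Sun, Lee, & Srikant, 2018), but this may merely move them to infinity (Sohl-Dickstein & Kawaguchi, 2019). One of our weights, the clock $\tau$ below, removes critical points in a similar way. The contractible arrangement is what keeps it from running off to infinity.

The use of the Borsuk–Ulam theorem in Proposition 4.1 is close to that in (Chornomaz, Moran, & Waknine, 2025). Continuous encodings were obtained from covering numbers in (Cohen, DeVore, Petrova, & Wojtaszczyk, 2022). Our version for the maximum norm, Lemma 5.2, combines Maurey's sampling argument with the random partitions of (Calinescu, Karloff, & Rabani, 2005). Lemma 5.3 uses the carrier argument (see Björner, 1995), together with the classical idea that extra Euclidean factors turn homotopies into diffeomorphisms (Mazur, 1961).

## 5 Proof of Main Result

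We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. "Smooth" means $C^\infty$.

### 5.1 Questions and Votes

Put $T:=d(b+1)$.

**Lemma 5.1** *There is a complete binary tree of depth $T$, with a set $Y\subseteq V$ at each inner node and a rule at each leaf, that has the following property. Let a realizable sample $s$ start at the root, and move at each node to the first child if $s\cap Y\ne\emptyset$ and to the second child otherwise. Then it arrives at a leaf whose rule contains $s$.*

*Proof.* Begin with the empty sequence $\sigma$, and ask whether $s$ meets $V\setminus h_\sigma$. If it does not, stop with $h_\sigma$. If it does, locate an element of $s\setminus h_\sigma$ by $b$ bisection questions, append it to $\sigma$, and repeat. After $d$ rounds, stop with $h_\sigma$, which contains $s$ by the mistake bound. Short branches are padded with $Y=\emptyset$, and unused branches are filled in arbitrarily. ∎

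Let $P\subseteq[0,1]^V$ be the convex hull of the indicator vectors of the $2^T$ leaf rules. We think of a point of $P$ as a vote among these rules. Every $u\in P$ satisfies
$$\sum_yu_{(x,y)}=1\quad\text{for each }x\in X. \tag{3}$$

**Lemma 5.2** *For $0<\delta\le1$ there are an integer $m=O(T^3b^3\delta^{-6})$, a number $\rho>0$, and continuous maps $\Psi:P\to\mathbb R^m$ and $\Theta:\mathbb R^m\to P$, such that*
$$|\zeta-\Psi(u)|<\rho\ \Longrightarrow\ \|\Theta(\zeta)-u\|<\delta. \tag{4}$$

*Proof.* Distances and balls in $P$ refer to the maximum norm.

*Covering $P$.* Let $0<\varepsilon\le1$. Write $u\in P$ as the mean of a random leaf, and average $\lceil b/\varepsilon^2\rceil$ independent copies. By Hoeffding's inequality, the average is farther than $\varepsilon$ from $u$ with probability at most $2^{b+1}e^{-2b}<1$. Counting the possible averages, we find that $P$ has an $\varepsilon$-net of size $M(\varepsilon)$, with
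$$\log_2M(\varepsilon)\le2Tb/\varepsilon^2. \tag{5}$$

*A random partition.* Put $\alpha:=\delta/5$ and take an $\alpha$-net of $M=M(\alpha)$ centers. Put $\varepsilon:=\alpha/(8(1+\ln M))$. Choose $R$ uniformly in $[\alpha,2\alpha]$, and independently order the centers at random. Assign each point of $P$ to the first center within distance $R$ of it. The resulting cells have diameter at most $4\alpha<\delta$.

Fix $u\in P$, and number the centers so that their distances to $u$ are $d_1\le\dots\le d_M$. Let $j$ be the first center in the random order with $d_j\le R+2\varepsilon$. If $d_j\le R-2\varepsilon$, then the ball of radius $2\varepsilon$ about $u$ lies in the cell of $j$. So the ball can be split only if, for some $j$, we have $|R-d_j|\le2\varepsilon$ and center $j$ precedes centers $1,\dots,j-1$. This has probability at most
$$\sum_{j=1}^M\frac{4\varepsilon}{\alpha}\cdot\frac1j\le\frac12 .$$

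*The map $\Psi$.* Take $J:=\lfloor\log_2M(\varepsilon)\rfloor+1$ independent partitions. With positive probability, each point of an $\varepsilon$-net has its $2\varepsilon$-ball unsplit in at least one of them. Fix such a choice. Then each $u\in P$ has its $\varepsilon$-ball inside a cell of some partition.

Let $Q_{i1},Q_{i2},\dots$ be the cells of the $i$-th partition, and put
$$g_{ij}(u):=\min\{1,\operatorname{dist}(u,P\setminus Q_{ij})\},\qquad \Psi:=\Big(\sum_jg_{ij},\ \sum_jj\,g_{ij}\Big)_{i=1}^J .$$
For each $i$, at most one $g_{ij}(u)$ is positive, and for some $i$ one is. The ratio of the two corresponding coordinates then identifies a cell containing $u$. Hence $\Psi(u)=\Psi(u')$ implies $\|u-u'\|<\delta$. By (5), $1/\varepsilon=O(Tb\delta^{-3})$, and so $m:=2J=O(T^3b^3\delta^{-6})$.

*The map $\Theta$.* By compactness, there is $\rho>0$ such that $|\Psi(u)-\Psi(u')|<4\rho$ implies $\|u-u'\|<\delta$. Choose finitely many $u^l\in P$ so that every point of $\Psi(P)$ is at distance less than $\rho$ from some $\Psi(u^l)$. Let $\Theta(\zeta)$ be the average of the $u^l$ with weights proportional to
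$$\Big(\rho+\min_i|\zeta-\Psi(u^i)|-|\zeta-\Psi(u^l)|\Big)_+ .$$
If $|\zeta-\Psi(u)|<\rho$, then each $u^l$ of positive weight has $|\zeta-\Psi(u^l)|<3\rho$, and therefore $\|u^l-u\|<\delta$. This gives (4). ∎

### 5.2 Proof of Proposition 3.4

Apply Lemma 5.2 with $\delta:=1/(3T)$. To each node at height $j$ above the leaves we attach open sets $A_v\subseteq\mathbb R^{j(m+1)}$ and a continuous map $u:\mathbb R^{j(m+1)}\to P$, such that:

- (a) $u_v\ge1-j\delta$ on $A_v$, for every $v\in V$;
- (b) $A_s$ is nonempty and contractible for each realizable $s$ whose path passes through the node.

This will suffice. At the root we have $u_v\ge2/3$ on $A_v$, so (3) shows that contradictory examples get disjoint sets. The dimension is $T(m+1)=O(T^{10}b^3)=O(d^{10}b^{13})$.

At a leaf with rule $h$, the space is a single point. Let $A_v$ be this point if $v\in h$ and empty otherwise, and let $u$ be the indicator vector of $h$. Then (a) is clear, and (b) is Lemma 5.1.

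Now consider a node with set $Y$. Suppose that its first and second children, at height $j$, carry $(A'_v,u')$ and $(A''_v,u'')$ on $\mathbb R^q$, where $q=j(m+1)$. Define the open sets
$$S_v:=\{\zeta\in\mathbb R^m:\Theta_v(\zeta)>1-(j+1)\delta\},$$
$$G_v:=\{(\xi,\zeta):\xi\in A'_v,\ |\zeta-\Psi(u'(\xi))|<\rho\}.$$
By (a) and (4), $G_v\subseteq\mathbb R^q\times S_v$.

The new space has coordinates $(\xi,\zeta,z)\in\mathbb R^q\times\mathbb R^m\times\mathbb R$. Both children use the same coordinates $\xi$, which is why the dimension grows only additively. For $v\in Y$, put $A_v:=G_v\times(-\infty,0)$. For $v\notin Y$, let $A_v$ be the set whose slice at $z$ is
$$\begin{cases}G_v&\text{if }z\le0,\\ \mathbb R^q\times S_v&\text{if }0<z<1,\\ A''_v\times S_v&\text{if }1\le z\le2,\\ A''_v\times\mathbb R^m&\text{if }z>2.\end{cases} \tag{6}$$
This set is open, because each slice is open and is contained in all nearby slices. Put
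$$u(\xi,\zeta,z):=(1-\lambda)\,\Theta(\zeta)+\lambda\,u''(\xi),\qquad\lambda:=\min\{1,(z-1)_+\}.$$
On $A_v$ we have $\zeta\in S_v$ wherever $\lambda<1$, and $\xi\in A''_v$ wherever $\lambda>0$. This proves (a).

For (b), let $s$ pass through the node. Write $G_s$ and $S_s$ for the intersections over $v\in s$. If $s$ meets $Y$, then $A_s=G_s\times(-\infty,0)$. The set $G_s$ is homeomorphic to the product of $A'_s$ and a ball, so $A_s$ is contractible.

If $s$ misses $Y$, then $A''_s$ is contractible, and $A_s$ is given by (6) with $s$ in place of $v$. Cover $A_s$ by the open sets $U_1:=A_s\cap\{z<2\}$ and $U_2:=A_s\cap\{z>1\}$. Moving $z$ linearly to $1/2$ retracts $U_1$ onto a copy of $\mathbb R^q\times S_s$. Moving $z$ to $3$ retracts $U_2$ onto a copy of $A''_s\times\mathbb R^m$, so $U_2$ is contractible. Also,
$$U_1\cap U_2=A''_s\times S_s\times(1,2).$$
Thus the projections of $U_1$ and of $U_1\cap U_2$ to $S_s$ are both homotopy equivalences, and hence so is the inclusion $U_1\cap U_2\to U_1$.

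The union $A_s$ is homotopy equivalent to the double mapping cylinder of $U_1\leftarrow U_1\cap U_2\to U_2$ (Hatcher, 2002, Proposition 4G.2). It is therefore homotopy equivalent to $U_2$, and (b) follows. ∎

### 5.3 From Contractions to Penalty Functions

From now on, $(A_v)$ is any contractible arrangement in $\mathbb R^q$. Put
$$B_v:=A_v\times\mathbb R^q\times\mathbb R\subseteq\mathbb R^{2q+1},$$
and write points of this space as $\omega=(\xi,\eta,z)$. The extra coordinates allow us, for one rule at a time, to make large parts of the sets $B_v$ star-shaped about a common point.

**Lemma 5.3** *Let $c\in\mathcal C$, and let $K_v\subset B_v$ be compact for each $v\in c$. There are a smooth vector field $Z$, with $Z(\omega)=\omega$ outside a compact set, and continuous functions $g_v\ge0$, smooth where positive, such that for each $v\in c$:*

1. *$g_v<1$ on $K_v$;*
2. *$\{g_v\le1\}$ is a compact subset of $B_v$;*
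3. *$\langle Z,\nabla g_v\rangle=g_v$ wherever $g_v>0$.*

*Proof.* Choose $R$ so that $|\omega|\le R$ on every $K_v$. Choose compact sets $L_v\subset A_v$ whose interiors contain the projections of the $K_v$ to the first factor. Fix $\xi_*\in A_c$.

*A simultaneous contraction.* Triangulate $\mathbb R^q$ so finely that each simplex meeting $L_v$ lies in $A_v$. For a simplex $\Delta$, let $A(\Delta)$ be the intersection of those $A_v$, $v\in c$, that contain it, or $\mathbb R^q$ if there are none. This set is contractible. It contains $\Delta$, the point $\xi_*$, and $A(\Delta')$ for each face $\Delta'$ of $\Delta$. Extending over $\Delta\times[0,1]$ by induction on dimension, we get a homotopy from the identity to the constant $\xi_*$ that keeps each $\Delta$ inside $A(\Delta)$. In particular, it keeps $L_v$ inside $A_v$.

Run this homotopy during $R+\frac13\le z\le R+\frac23$, keep it stationary for other $z$, and convolve with an even mollifier of small support. We obtain a smooth $H:\mathbb R^q\times\mathbb R\to\mathbb R^q$ with
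$$H(a,z)=a\ \text{ for }z\le R,\qquad H(a,z)=\xi_*\ \text{ for }z\ge R+1,$$
and with $H(L_v\times\mathbb R)$ a compact subset of $A_v$. So there is $\gamma>0$ such that, whenever $|a'|\le\gamma$,
$$\xi_*+a'\in A_c\qquad\text{and}\qquad H(a,z)+a'\in A_v\ \text{ for all }a\in L_v,\ z\in\mathbb R. \tag{7}$$

*A change of coordinates.* For $\varepsilon>0$, define $\phi_0(a,a',z):=(\xi,\eta,z)$ by
$$\xi=H(a,z)+a',\qquad\eta=(a-\xi)/\varepsilon .$$
This is a diffeomorphism of $\mathbb R^{2q+1}$, with inverse $a=\xi+\varepsilon\eta$, $a'=\xi-H(a,z)$. On $K_v$ we have $z\le R$, so $a'=-\varepsilon\eta$. Fix $\varepsilon$ so small that, on each compact set $\phi_0^{-1}(K_v)$, we have $|a'|\le\gamma$ and $a\in\operatorname{int}L_v$.

Let $o:=(0,0,\Lambda)$, with $\Lambda\ge R+1$ large. We claim that $\phi_0$ maps into $B_v$ each segment from $o$ to a point $(a,a',z)\in\phi_0^{-1}(K_v)$. The points of this segment are
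$$\big(\lambda a,\ \lambda a',\ \lambda z+(1-\lambda)\Lambda\big),\qquad0\le\lambda\le1 .$$
If the last coordinate is at least $R+1$, the first part of (7) applies. Otherwise $1-\lambda<(2R+1)/\Lambda$. For large $\Lambda$ this forces $\lambda a\in L_v$, uniformly on $\phi_0^{-1}(K_v)$, and the second part of (7) applies. This proves the claim. Note also that $\phi_0(o)\in B_v$ for all $v\in c$.

Compose $\phi_0$ with a translation, and with a reflection if necessary, to get an orientation preserving diffeomorphism $\phi_1$ for which the origin plays the role of $o$. On any given closed ball, such a diffeomorphism agrees with one that is the identity outside a compact set (the disk theorem; Hirsch, 1976, Chapter 8). Let $\phi$ be such a replacement, for a ball about the origin that contains all the $\phi_1^{-1}(K_v)$. The compact star-shaped set
$$\Sigma_v:=\{0\}\cup\{\lambda\omega':\omega'\in\phi^{-1}(K_v),\ 0\le\lambda\le1\}$$
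then lies in the open set $\phi^{-1}(B_v)$.

*The functions.* Along each ray from the origin, compare the length of its intersection with $\Sigma_v$ and the distance at which it first leaves $\phi^{-1}(B_v)$. As functions of the direction, the first is upper semicontinuous, and the second is lower semicontinuous and strictly larger. A partition of unity on the sphere gives a smooth function $\varrho_v$ strictly between them. Define
$$g_v(\phi(\omega')):=\frac{|\omega'|}{\varrho_v(\omega'/|\omega'|)},\qquad Z(\phi(\omega')):=D\phi(\omega')\,\omega',$$
with $g_v(\phi(0)):=0$. Properties 1 and 2 follow from the choice of $\varrho_v$. Property 3 is Euler's identity for a homogeneous function of degree one. Finally, $Z(\omega)=\omega$ outside a compact set because $\phi$ is the identity there. ∎

Call a smooth function $r:\mathbb R^{2q+1}\to[-2,6]$ *admissible for $v$* if

- (i) its infimum over the complement of some compact subset of $B_v$ is greater than $5$, and
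- (ii) $\langle\omega,\nabla r(\omega)\rangle\ge0$ outside a compact set.

The constant $6$ is admissible for every $v$.

**Lemma 5.4** *Let $c\in\mathcal C$, and let $r_v$ be admissible for each $v\in c$. There are admissible functions $r'_v\le r_v$, $v\in c$, and one smooth vector field $Z$, such that $\langle Z,\nabla r'_v\rangle>0$ wherever $r'_v\ge-1$.*

*Proof.* Choose compact sets $K_v\subset B_v$ and $0<\theta\le1/2$ so that $r_v\ge5+2\theta$ off $K_v$. Apply Lemma 5.3, and pick $\lambda_0\in(0,1)$ with $g_v\le\lambda_0$ on $K_v$ for all $v\in c$. Let $\chi$ be a smooth function with
$$\chi=-2\text{ on }(-\infty,\lambda_0],\qquad\chi'>0\text{ on }(\lambda_0,\infty),\qquad\chi(1)=5+\theta,\qquad\chi<5+2\theta .$$
Put $r'_v:=\chi\circ g_v$, which is smooth. It equals $-2$ on $K_v$ and is everywhere below $5+2\theta$, so $r'_v\le r_v$. Condition (i) holds with the compact set $\{g_v\le1\}$. Finally,
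$$\langle Z,\nabla r'_v\rangle=\chi'(g_v)\,g_v$$
is nonnegative, which gives (ii), and it is positive wherever $r'_v>-2$. ∎

### 5.4 Proof of Proposition 3.5

Lemma 5.4 provides good penalty functions for one rule at a time. We add a last weight $\tau$, a clock that advances while there is error and presents the rules in turn.

*The clock.* Let $c_1,c_2,\dots$ be a sequence in which every rule of $\mathcal C$ occurs infinitely often. Start with $r^0_v:=6$. Obtain $r^j_v$ from $r^{j-1}_v$ by Lemma 5.4 for $v\in c_j$, with vector field $Z_j$, and put $r^j_v:=r^{j-1}_v$ for $v\notin c_j$.

Choose $R_j\ge j$ so that (ii) holds on $|\omega|\ge R_j$ for all the functions $r^i_v$ with $i\le j$. By compactness there is $\kappa_j>0$ such that
$$\Big\langle\frac{Z_j}{|Z_j|},\nabla r^j_v\Big\rangle\ge\kappa_j\quad\text{whenever }v\in c_j,\ |\omega|\le R_j\text{ and }r^j_v(\omega)\ge-1. \tag{8}$$

On the positive $\tau$-axis, lay out consecutive closed intervals $I_1,I_2,\dots$, each preceded by a gap of length one, with $I_j$ longer than $j/\kappa_j$. Define $\tilde r_v(\omega,\tau)$ to be $r^0_v(\omega)$ for $\tau\le0$ and $r^j_v(\omega)$ for $\tau\in I_j$. In the gap before $I_j$, let it be $(1-\lambda(\tau))r^{j-1}_v+\lambda(\tau)r^j_v$, where $\lambda$ is smooth, nondecreasing, and equal to $0$ and $1$ near the two ends. The weights of the model are $w=(\omega,\tau)\in\mathbb R^{2q+2}$, and we put
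$$r_v(w):=\tilde r_v(\omega,\tau)+\frac1{1+e^\tau}.$$
These functions are smooth, and they satisfy
$$\frac{\partial r_v}{\partial\tau}<0,\qquad r_v>-2,\qquad r_v>5\ \text{ unless }\omega\in B_v. \tag{9}$$

*The outputs.* Fix a pattern $x$, and abbreviate $r_{(x,y)}$ to $r_y$. By (9) and the disjointness of the sets $B_{(x,y)}$, at each $w$ at most one $r_y$ is less than or equal to $5$. Put $\Gamma_y:=\sum_{j\ne y}(2-r_j)_+^2$. This sum has at most one nonzero term, so $\Gamma_y\le16$. Define
$$f_y(w,x):=\begin{cases}1-r_y&\text{if }r_y\le5,\\ 1-\sqrt{r_y^2-\Gamma_y}&\text{if }r_y>5.\end{cases}$$
Near a point where $r_y\le5$ we have $\Gamma_y=0$, so $f_y=1-r_y$ in a whole neighborhood. Where $r_y>5$, the radicand exceeds $9$, and $f_y<-2$. Hence $f_y$ is differentiable with locally Lipschitz derivatives.

In both cases,
$$(1+f_y)_+=(2-r_y)_+\qquad\text{and}\qquad(1-f_y)_+^2=(r_y)_+^2-\Gamma_y .$$
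Adding up the terms of the threshold LMS error, we find
$$\boxed{e_v(w)=\big(r_v(w)\big)_+^2\quad\text{for every }v\in V.} \tag{10}$$

*A length estimate.* Fix a realizable training set and a solution $w(t)=(\omega(t),\tau(t))$ of (1). Put $\mu_*:=\min_v\mu_v$ and $E_0:=E(w(0))$. Points where $E=0$ are equilibria, so we may assume that $E>0$ along the solution.

Consider a time interval at each point of which there is a unit vector $\nu$ with $\langle\nu,\nabla r_v\rangle\ge\kappa>0$ for all $v\in s$ such that $r_v>0$. On that interval, (10) gives
$$|\nabla E|\ge2\kappa\sum_{v\in s}\mu_v(r_v)_+\ge2\kappa\sqrt{\mu_*E},$$
and therefore
$$-\frac d{dt}\sqrt E=\frac{|\nabla E|\,|\dot w|}{2\sqrt E}\ge\kappa\sqrt{\mu_*}\,|\dot w| .$$
Integrating over the interval,
$$\boxed{\int|\dot w|\,dt\le\frac1\kappa\sqrt{E_0/\mu_*}.} \tag{11}$$

*Boundedness.* By (9), $\tau(t)$ is nondecreasing. Choose $j$ such that
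$$s\subseteq c_j,\qquad\tau(0)<\min I_j,\qquad j\ge|\omega(0)|,\qquad j\ge\sqrt{E_0/\mu_*}.$$
As long as $\tau\le\max I_j$, condition (ii) shows that $|\omega|$ cannot increase while $|\omega|\ge R_j$. Hence $|\omega|\le R_j$ during this time.

While $\tau\in I_j$, the inequality $r_v>0$ implies $r^j_v>-1$. So (8) allows us to apply (11) with $\nu=(Z_j/|Z_j|,0)$ and $\kappa=\kappa_j$. The part of the trajectory with $\tau\in I_j$ thus has length at most $j/\kappa_j$, which is less than the length of $I_j$. It follows that $\tau$ never reaches the right end of $I_j$, and the whole trajectory is bounded.

*Convergence.* On the compact closure of the trajectory, (9) gives a number $\kappa>0$ with $-\partial r_v/\partial\tau\ge\kappa$ for all $v\in s$. So (11) applies on all of $[0,\infty)$, with $\nu=(0,-1)$. The trajectory has finite length, and therefore it converges. Moreover,
$$\dot E=-|\nabla E|^2\le-4\kappa^2\mu_*E,$$
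so $E=0$ at the limit. This proves Proposition 3.5, and together with Proposition 3.4 it proves Theorem 1. ∎
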